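\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\minsp}{minsp}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Iteration bounds for New Q-Newton's method Backtracking G]{Sharp iteration bounds for New Q-Newton's method Backtracking G in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong's New Q-Newton's method Backtracking G minimises $f:\R^m\to\R$ by Armijo line search along $-w$, where
$$w=\sum_{i=1}^m\frac{\ip{\nabla f}{e_i}}{\|Ae_i\|}e_i,\qquad A=\nabla^2f+\delta\|\nabla f\|^{\tau}Id.$$
The exponent $\tau>0$ and the orthonormal basis $e_1,\dots,e_m$ are left to the user. We determine how much these choices can achieve. Fix $m\ge3$, and fix bounds for the Hessian, its Lipschitz constant and $f(x_0)-\inf f$. The worst-case number of iterations needed to reach $\|\nabla f\|<\eps$ then has exact order $\eps^{-\alpha}$, where:

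$\alpha=\max\{2-\tau,\frac32\}$ for the best choice of bases;

$\alpha=\max\{2,\frac32+\frac{3\tau}4\}$ for the worst choice;

$\alpha=2-\tau$, $\frac34+\frac{3\tau}2$ or $\frac32+\frac{3\tau}4$ for eigenvectors of the Hessian, according as $\tau\le\frac12$, $\frac12\le\tau\le1$ or $\tau\ge1$.

So eigenvectors match the order of cubic regularisation at $\tau=\frac12$, and have a worse order than gradient descent for $\tau>\frac56$. An explicit tilting rule gives $\alpha=\frac32$ for all $\tau\ge\frac12$. If $m\ne4,8$, every basis which depends continuously on the Hessian and the non-zero gradient has the worst exponent. For $\tau>\frac23$ the dimensions $4$ and $8$ are true exceptions.
\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^m\to\R$ be bounded from below, with bounded and Lipschitz continuous Hessian. A standard way to compare optimization methods on such functions is to count the iterations needed, in the worst case, to find a point where $\|\nabla f\|<\eps$. Gradient descent needs $O(\eps^{-2})$ iterations, and Newton's method can be just as slow \cite{CGT10,CGT18}. Cubic regularisation needs only $O(\eps^{-3/2})$ iterations \cite{NP}. This order is optimal in a large class of second order methods \cite{CGT18}, and among all methods if the dimension is unrestricted \cite{CDHS}.

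This paper concerns the family of methods proposed by Truong in \cite{T}, which extends New Q-Newton's method \cite{Tetal} and its Backtracking version \cite{T21}; see also \cite{T22}. The results of \cite{T} concern the limiting behaviour of the iterates, and most of them are stated for all members of the family at once. We ask how fast a member of the family can be, and which members are the fast ones.

We first recall the method. For a real symmetric matrix $A$, let $\|A\|$ and $\minsp(A)$ be the largest and the smallest absolute value of an eigenvalue. Fix $\tau>0$, $0<\gamma_0\le1$ and distinct real numbers $\delta_0,\dots,\delta_m$, and put $\kappa=\frac12\min_{i\ne j}|\delta_i-\delta_j|$.

\medskip
{\bf New Q-Newton's method Backtracking G.} Given $x_k$, let $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Stop if $g_k=0$. Otherwise:
\begin{enumerate}
\item Put $A_k=H_k+\delta_j\|g_k\|^\tau Id$, with the first $j$ for which $\minsp(A_k)\ge\kappa\|g_k\|^\tau$. (It exists by the pigeonhole principle.)
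\item Choose an orthonormal basis $e_{1,k},\dots,e_{m,k}$, and put
$$w_k=\sum_{i=1}^m\frac{\ip{g_k}{e_{i,k}}}{\|A_ke_{i,k}\|}e_{i,k},\qquad \widehat{w}_k=\frac{w_k}{\max\{1,\|w_k\|\}}.$$
\item Put $x_{k+1}=x_k-\gamma_k\widehat w_k$, where $\gamma_k$ is the first $\gamma$ among $\gamma_0,\gamma_0/3,\gamma_0/9,\dots$ satisfying Armijo's condition
$$f(x_k-\gamma\widehat w_k)-f(x_k)\le-\gamma\ip{g_k}{\widehat w_k}/3.$$
\end{enumerate}
\medskip

By a {\bf rule} we mean any way of making the choice in step (2). It may depend on $f$ and on the earlier iterates. The following three rules are taken from \cite{T}. We allow every $\tau>0$ in each of them.

{\bf The eigenvector rule:} Use eigenvectors of $H_k$, so that $w_k=|A_k|^{-1}g_k$. This is the version G1 if $\tau\le1$, and the original method of \cite{T21} if $\tau>1$.

{\bf The rule G2:} Use one fixed basis at all steps.

{\bf The rule G4:} Use eigenvectors when $\minsp(A_k)\ge\kappa\|g_k\|^{1/2}$, and a fixed basis at the other steps.

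We add a new rule, which keeps a test like that of G4 but reacts to it differently.

{\bf The tilting rule:} Put $h=\|g_k\|^{1/2}$. Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $A_k$, with eigenvalues $|\mu_1|\le\dots\le|\mu_m|$, and let $l$ be the number of $i$ with $|\mu_i|<h$.

a) If $l=0$, take $e_{i,k}=v_i$.

b) If $0<l<m$, take $e_{i,k}=Uv_i$. Here $U$ rotates the plane spanned by $v_1+\dots+v_l$ and $v_m$ through the angle $\arcsin\big(h/(2\|A_k\|)\big)$, and fixes its orthogonal complement.

c) If $l=m$, take any orthonormal basis with $e_{1,k}=g_k/\|g_k\|$.

\medskip
{\bf Definition (Exponent of a rule):} Fix $L,\Delta>0$. Let $\mathcal F$ be the set of pairs $(f,x_0)$, with $f\in C^2(\R^m)$, such that for all $x,y$
$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad f(x_0)-\inf f\le\Delta.$$
For a given rule, let $N(\eps)$ be the supremum over $\mathcal F$ of the first index $k$ with $\|g_k\|<\eps$. The rule {\bf has exponent} $\alpha$ if $c\eps^{-\alpha}\le N(\eps)\le C\eps^{-\alpha}$ for all small $\eps>0$.

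Here and below $c,C$ are positive constants depending only on $m$, $\tau$, $\gamma_0$, the $\delta_j$, $L$ and $\Delta$. We write $X\asymp Y$ for $cY\le X\le CY$. Our first result treats the version of the method which has received most attention.

\begin{theorem}\label{Theorem1}
Let $m\ge3$. The eigenvector rule has exponent
$$\alpha_{\rm eig}(\tau)=\begin{cases}2-\tau&\text{if }0<\tau\le\frac12,\\[2pt] \frac34+\frac{3\tau}2&\text{if }\frac12\le\tau\le1,\\[2pt] \frac32+\frac{3\tau}4&\text{if }\tau\ge1.\end{cases}$$
\end{theorem}

Thus G1 has the order $\eps^{-3/2}$ exactly when $\tau=\frac12$, and it improves on $\eps^{-2}$ exactly when $\tau<\frac56$. The original method, with $\tau>1$, has exponent larger than $\frac94$. The next result locates the two ends of the whole family. Put
$$\alpha_{\min}(\tau)=\max\Big\{2-\tau,\frac32\Big\},\qquad\alpha_{\max}(\tau)=\max\Big\{2,\frac32+\frac{3\tau}4\Big\}.$$

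\begin{theorem}\label{Theorem2}
Let $m\ge3$.

1) Every rule satisfies $c\eps^{-\alpha_{\min}(\tau)}\le N(\eps)\le C\eps^{-\alpha_{\max}(\tau)}$ for small $\eps$.

2) For $\tau\ge\frac12$, the tilting rule has exponent $\frac32$. If moreover $\tau\ge1$, $\gamma_0=1$, $(f,x_0)\in\mathcal F$ and the iterates converge to a non-degenerate local minimum, then they converge quadratically.

3) The rule G2 has exponent $\alpha_{\max}(\tau)$. The rule G4 has exponent $\alpha_{\min}(\tau)$ for $\tau\le\frac12$, and $\alpha_{\max}(\tau)$ for $\tau>\frac12$.
\end{theorem}

Hence both bounds in part 1) are attained for every $\tau$. Eigenvectors are a best possible choice when $\tau\le\frac12$, and a worst possible choice when $\tau\ge1$.

Eigenvectors do not depend continuously on the Hessian, and in \cite{T} bases which vary regularly are proposed as an alternative. Call a rule {\bf continuous} if $e_{1,k},\dots,e_{m,k}$ are the columns of $E(H_k,g_k)$ for a continuous map
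$$E:\mathrm{Sym}_m(\R)\times(\R^m\setminus\{0\})\to O(m).$$
Nothing is required as $g\to0$, so $E$ may imitate a discontinuous rule more and more closely near critical points. In most dimensions this does not help.

\begin{theorem}\label{Theorem3}
Let $m\ge3$.

1) If $m\ne4,8$, every continuous rule has exponent $\alpha_{\max}(\tau)$. The same holds for $m=4,8$ if $E$ does not depend on $g$.

2) If $m=4$ or $8$, there is a continuous rule with $N(\eps)\le C\eps^{-2}$ for every $\tau>0$.

In particular, for $\tau>\frac23$, a continuous rule with the bound $O(\eps^{-2})$ of gradient descent exists if and only if $m=4$ or $m=8$.
\end{theorem}

We now compare with earlier work. We know of no previous bounds on $N(\eps)$ for this family. For a regularised Newton's method with Armijo line search and a suitable power of $\|\nabla f\|$ as shift, Ueda and Yamashita \cite{UY} proved the bound $O(\eps^{-2})$. The good behaviour of the power $\frac12$ on convex functions was shown in \cite{M,DN}. For non-convex functions this power gives $O(\eps^{-3/2}|\log\eps|)$ in \cite{GJT}, and a refinement of it gives $O(\eps^{-3/2})$ with quadratic local convergence in \cite{Z}. These two methods, like the line search method of \cite{RW}, take separate steps along directions of negative curvature, and they tune the regularisation during the run. Our upper bounds need neither device. The absolute value of the Hessian is the basis of the saddle-free Newton's method \cite{Dauphin}, and another combination of it with gradient regularisation is studied in \cite{RSFN}.

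Two ideas in the proofs come from the literature. Paternain, Mokhtari and Ribeiro \cite{PMR} used the fact that, near a non-degenerate saddle point, a saddle-free step expands the unstable part of the gradient at a rate independent of the condition number. Lemma \ref{LemmaPotential} below turns this effect into a potential function which works along the whole sequence. Our lower bounds follow the strategy of Cartis, Gould and Toint \cite{CGT10,CGT18}: prescribe the iterates with their derivatives, and then interpolate. The lower bound in part 1) of Theorem \ref{Theorem2} is of the kind found there. To get exponents above $2$, we must also force the line search to reject a long list of trial points.

Section \ref{Section2} contains the proofs. Section \ref{Section3} comments on the assumptions and on implementation.

\section{Proofs of main results}\label{Section2}

Throughout, $0<\eps\le1$ and $\bar\delta=\max_j|\delta_j|$. Put
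$$B_k=\sum_i\|A_ke_{i,k}\|\,e_{i,k}e_{i,k}^T,\qquad t_k=\frac{\gamma_k}{\max\{1,\|w_k\|\}}\in(0,1],$$
so that $w_k=B_k^{-1}g_k$ and $x_{k+1}=x_k-t_kw_k$. We also write
$$a_k=\|g_k\|,\quad\beta_k=\minsp(B_k),\quad q_k=\ip{g_k}{w_k},\quad r_k=t_k\|w_k\|,\quad D_k=t_kq_k.$$
Thus $r_k\le1$ is the length of the step, the step lowers $f$ by at least $D_k/3$, and $\beta_k\ge\kappa a_k^\tau$. The index $k$ is dropped when only one step is considered. In Lemmas \ref{LemmaStep}, \ref{LemmaCount} and \ref{LemmaPotential}, the pair $(f,x_0)$ is any element of $\mathcal F$.

\begin{lemma}\label{LemmaStep}
There is a constant $t_*>0$ such that, for every rule:

1) $\sum_kD_k\le3\Delta$, $a_k\le C$, $\|B_k\|\le C$, $D_k\ge ct_ka_k^2$ and $D_k\ge\beta_kr_k^2/t_k$.

2) If $t_k<t_*$, then $D_k\le Cr_k^3$, $\beta_k\le Ct_kr_k$ and $D_k\ge c(\beta_k/t_k)^3$.

3) If $e_{1,k}=g_k/a_k$, then $w_k=g_k/\|A_ke_{1,k}\|$, $D_k=a_kr_k$ and $r_k\ge c\min\{\|w_k\|,\sqrt{a_k}\}$.
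\end{lemma}

\begin{proof}
1) The first claim follows by summing Armijo's condition. From $\inf f\le f(x-g/L)\le f(x)-a^2/(2L)$ we get $a^2\le2L\Delta$. Hence $\|B\|\le\|A\|\le C$ and $q\ge ca^2$. Finally, $q=\ip{Bw}{w}\ge\beta\|w\|^2$.

2) Let $b_i=\|Ae_i\|$. As $A$ is symmetric, $|\ip{Ae_i}{e_j}|\le\min\{b_i,b_j\}\le\sqrt{b_ib_j}$. By the Cauchy--Schwarz inequality,
$$\ip{Aw}{w}\le\Big(\sum_i\sqrt{b_i}\,|\ip{w}{e_i}|\Big)^2\le mq.$$
So $\ip{Hw}{w}\le Kq$ with $K=m+\bar\delta/\kappa$. Put $t_*=\min\{\gamma_0,1/(3K)\}$, and let $t<t_*$. If $\gamma_k=\gamma_0$, then $\|w\|>1$ and $r=\gamma_0$, so $D\le3\Delta\le Cr^3$. Otherwise the point $x-3tw$ was rejected, and Taylor's formula gives
$$-D<f(x-3tw)-f(x)\le-3D+\tfrac92tKD+\tfrac92Lr^3\le-\tfrac32D+\tfrac92Lr^3.$$
Again $D\le Cr^3$. Together with $D\ge\beta r^2/t$, this gives first $\beta\le Ctr$ and then $D\ge c(\beta/t)^3$.

3) The two identities are immediate. If $t\ge t_*$, then $r\ge t_*\|w\|$. Otherwise $ar\le Cr^3$ by part 2).
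\end{proof}

The next lemma reduces the count of iterations to a bound for $\sum t_k$.

\begin{lemma}\label{LemmaCount}
1) Let $I$ be a finite set of indices with $\beta_k\ge\beta>0$ for $k\in I$, and let $T=\sum_{k\in I}t_k$. Then $|I|\le C\big(T+(T/\beta)^{3/4}\big)$.

2) For every rule, at most $C\eps^{-\alpha_{\max}(\tau)}$ indices satisfy $a_k\ge\eps$.
\end{lemma}

\begin{proof}
1) At most $T/t_*$ indices in $I$ have $t_k\ge t_*$. Let $I'$ consist of the others. Lemma \ref{LemmaStep} gives $\sum_{I'}t_k^{-3}\le C\beta^{-3}$, and H\"older's inequality gives $|I'|\le T^{3/4}(\sum_{I'}t_k^{-3})^{1/4}$.

2) Any finite set of such indices has $T\le C\eps^{-2}$ by part 1) of Lemma \ref{LemmaStep}. Apply 1) with $\beta=\kappa\eps^\tau$.
\end{proof}

To improve on $T\le C\eps^{-2}$, we follow how the gradient is shared between positive and negative eigenspaces. For an invertible symmetric matrix $M$, let $\sgn(M)=M|M|^{-1}$. We need a perturbation bound which does not involve the spectral gap. Its proof starts from the classical integral formula for the sign function, see \cite[Chapter 5]{Higham}.

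\begin{lemma}\label{LemmaSign}
For invertible real symmetric matrices $M,M'$ and $u\in\R^m$,
$$|\ip{(\sgn(M')-\sgn(M))u}{u}|\le12\,\|M'-M\|\,\ip{|M|^{-1}u}{u}.$$
\end{lemma}

\begin{proof}
Assume $h=\|M'-M\|>0$. For $y>0$ let $G_y=(M+iy\,Id)^{-1}$, and define $G'_y$ from $M'$ in the same way. By the spectral theorem,
$$\ip{\sgn(M)u}{u}=\frac2\pi\int_0^\infty\mathrm{Re}\,(u^TG_yu)\,dy,\qquad P:=\ip{|M|^{-1}u}{u}=\frac2\pi\int_0^\infty\|G_yu\|^2dy,$$
and the first formula also holds for $M'$. We have $G'_y-G_y=-G'_y(M'-M)G_y$, $\|G'_y\|\le1/y$ and $(G'_y)^T=G'_y$. For $y\ge h$ it follows that
$$\|G'_yu\|\le2\|G_yu\|,\qquad|u^T(G'_y-G_y)u|\le2h\|G_yu\|^2.$$
So the range $y\ge h$ contributes at most $2hP$ to the difference.

For the range $y\le h$, let $s\ne0$ be real and $z=|s|/h$. Then
$$\Big|\int_0^h\frac{s\,dy}{s^2+y^2}\Big|=\arctan\frac1z\le\frac{2\arctan z}{z}=2h\int_h^\infty\frac{dy}{s^2+y^2},$$
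because $\arctan(1/z)\le\min\{\pi/2,1/z\}$ and $\arctan z\ge\frac\pi4\min\{z,1\}$. Apply this to the eigenvalues of $M$ and of $M'$. The range $y\le h$ contributes at most $2hP$ for $M$, and at most $2h\cdot\frac2\pi\int_h^\infty\|G'_yu\|^2dy\le8hP$ for $M'$.
\end{proof}

Given invertible symmetric matrices $M_k$, we define
$$\Phi_k=\ip{\sgn(M_k)g_k}{g_k},\qquad V_k=\arsinh(\Phi_k/\eps^2).$$
Since $|\Phi_k|\le a_k^2$, and $\arsinh(s^4)\le4s$ for $s\ge0$, we have
\begin{equation}\label{EqV}
|V_k|\le4\sqrt{a_k/\eps}\le C\eps^{-1/2}.
\end{equation}

\begin{lemma}\label{LemmaPotential}
Fix $0<\sigma\le1$ and $C_0>0$, and put $\nu=\max\{2-\sigma,1+\sigma\}$. Suppose that $a_k\ge\eps$, $B_k=|M_k|$, $\beta_k\ge a_k^\sigma/C_0$, and $\|M_j-H_j\|\le C_0a_j^\sigma$ for $j=k,k+1$. Then, with $C$ depending also on $\sigma$ and $C_0$,
\begin{equation}\label{EqPotential}
\tfrac14t_k+V_{k+1}-V_k\le CD_k\eps^{-\nu}.
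\end{equation}
\end{lemma}

\begin{proof}
Primes denote the index $k+1$. Put $\lambda=a^\sigma$ and $S=\sgn(M)$. Since $Mw=Sg$, Taylor's formula gives
\begin{equation}\label{EqGradient}
g'=u+\zeta,\qquad u=(Id-tS)g,\qquad\|\zeta\|\le C(\lambda r+r^2).
\end{equation}
From $\beta\ge c\lambda$, $\|w\|\le a/\beta$ and Lemma \ref{LemmaStep}, we have
\begin{equation}\label{EqLength}
\lambda r\le Cta,\qquad\lambda r^2\le CtD.
\end{equation}
Let $\eta\in(0,1]$ be a small constant, to be fixed in the first case below.

{\bf Case 1: $D<\eta a^\nu$.} Here the constants $C$ do not depend on $\eta$. As $a\le C$, the definition of $\nu$ gives
$$D\le C\eta a\lambda\qquad\text{and}\qquad D\le C\eta a^2/\lambda.$$
We claim that
\begin{equation}\label{EqClaim}
(r+\lambda)q\le C\eta\,ta^2.
\end{equation}
If $t\ge t_*$, then $q\le CD$. So $\lambda q\le C\eta a^2$, and by \eqref{EqLength}
$$(rq)^2\le CD^3/\lambda\le C\eta^3(a\lambda)^2(a^2/\lambda)/\lambda=C\eta^3a^4.$$
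If $t<t_*$, then $\lambda\le Cr$ and $D\le Cr^3$ by Lemma \ref{LemmaStep}. Using $1/t\le CD/(\lambda r^2)$, we get
$$\frac{rq}t=\frac{rD}{t^2}\le\frac{CD^3}{\lambda^2r^3}\le\frac{CD^2}{\lambda^2}\le C\eta^2a^2.$$
This proves \eqref{EqClaim}.

Now \eqref{EqLength} gives $r^2\le C\eta ta$ and $(\lambda r)^2\le Ct^2\lambda q\le C\eta t^2a^2$. Thus $\|\zeta\|\le C\sqrt\eta\,ta$. In particular $a'\le Ca$, and so $\|M'-M\|\le C(r+\lambda)$. Since $S$ commutes with $|M|$, we have $\|u\|\le2a$ and $\ip{|M|^{-1}u}{u}\le4q$. Lemma \ref{LemmaSign} and \eqref{EqClaim} yield
$$\Phi'\le\ip{\sgn(M')u}{u}+C\sqrt\eta\,ta^2\le\ip{Su}{u}+C\sqrt\eta\,ta^2.$$
Moreover $\ip{Su}{u}=(1+t^2)\Phi-2ta^2\le\Phi-ta^2$. We fix $\eta$ so small that these bounds give $\Phi'\le\Phi-ta^2/2$.

For $s\in[\Phi-ta^2/2,\Phi]$ we have $|s|\le\frac32a^2$. Hence the derivative of $\arsinh(s/\eps^2)$ there is $(s^2+\eps^4)^{-1/2}\ge1/(2a^2)$. Therefore $V'-V\le-t/4$.

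{\bf Case 2: $D\ge\eta a^\nu$.} Then $X=D\eps^{-\nu}$ satisfies $X\ge\eta a/\eps\ge\eta$. By \eqref{EqGradient} and \eqref{EqLength},
$$a'/\eps\le Ca/\eps+CD\eps^{-1-\sigma}\le CX.$$
By \eqref{EqV}, the left side of \eqref{EqPotential} is at most $1+C\sqrt X\le CX$.
\end{proof}

We turn to lower bounds. Fix a smooth compactly supported function $\theta:\R\to[-\Delta/2,\Delta/2]$ with $\theta(s)=s$ for $|s|\le\Delta/4$. The next lemma shows how long the method can be made to see the same Hessian and gradient.

\begin{lemma}\label{LemmaLine}
There is a constant $K$ such that the following holds for small $\eps$. Let $H$ be positive semidefinite with $\|H\|\le L/2$, and let $\eps\le\|g\|\le2\eps$. Suppose that a rule gives $w_k=w$ whenever $(H_k,g_k)=(H,g)$, and that $Hw=0$. Put $q=\ip gw$ and $p=q/\|w\|$. Then:

1) $N(\eps)\ge c/q$.

2) If $3K\sqrt p\le\gamma_0\min\{1,\|w\|\}$, then $N(\eps)\ge cp^{-3/2}$.
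\end{lemma}

\begin{proof}
In both parts $x_0=0$.

1) Take $f(x)=\frac12\ip{Hx}{x}+\theta(\ip gx)$. Then $(f,0)\in\mathcal F$ for small $\eps$. The Hessian and gradient at $-sw$ are $H$ and $g$ for $0\le s<\Delta/(4q)$. Since $t_k\le1$, induction gives $g_k=g$ for all $k<\Delta/(4q)$.

2) The iterates will lie on a line, and the long trial steps must avoid all later iterates. For this we use the set
$$Z=\{0,1,4,5,8,11,12,15\}+18\mathbb Z.$$
If $n\in Z$, then $n+1\in Z$ or $n+3\in Z$. On the other hand $n+3^j\notin Z$ for all $j\ge2$, because $3^j\equiv9\pmod{18}$ and $Z\cap(Z+9)=\emptyset$.

Fix a smooth $18$-periodic function $\psi$ with $\psi(s)=n-s$ near each $n\in Z$, and $\psi(n)=1$ at all other integers. Choose $K$ with $\sup|\psi'''|\le LK^2/2$. By assumption there is an integer $J\ge1$ with
$$r:=3^{-J}\gamma_0\min\{1,\|w\|\}\in[K\sqrt p,3K\sqrt p).$$
Put $\xi=-w/\|w\|$ and $b=\frac23-3^{-J-1}\in(\frac13,\frac23)$, and define
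$$f(x)=\tfrac12\ip{Hx}{x}+\theta(\ip{g+bp\xi}{x})+bpr\,\psi(\ip\xi x/r).$$
Note that $p\le2\eps$. The second term has derivatives of orders $2$ and $3$ of size $O(\eps^2)$. The last term has size $O(\eps)$, second derivative $O(\sqrt\eps)$, and third derivative at most $L/2$. So $(f,0)\in\mathcal F$ for small $\eps$.

Let $x=nr\xi$, where $0\le n\in Z$ and $p(nr+1)<\Delta/4$. Since $H\xi=0$ and $\ip g\xi=-p$, the Hessian and gradient at $x$ are $H$ and $g$. The first trial points are therefore $x+3^jr\xi$ for $j=J,J-1,\dots,0$, and
$$f(x+3^jr\xi)-f(x)+\tfrac13\,3^jrp=pr\big(b\,\psi(n+3^j)-3^{j-J-1}\big).$$
This is negative if $n+3^j\in Z$, and positive otherwise. So the next iterate is $n'r\xi$, with $n'\in Z$ and $n<n'\le n+3$. By induction, $g_k=g$ as long as $p(3kr+1)<\Delta/4$. Hence $N(\eps)\ge c/(pr)\ge cp^{-3/2}$.
\end{proof}

Apply this with $H=0$ and $\|g\|=\eps$. Then $A=\delta\eps^\tau Id$ with $\kappa\le|\delta|\le\bar\delta$, and every basis gives $w=g/(|\delta|\eps^\tau)$. So $q\asymp\eps^{2-\tau}$ and $p=\eps$. If $\tau>\frac12$, the condition in part 2) holds for small $\eps$. We conclude that
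\begin{equation}\label{EqUniversal}
N(\eps)\ge c\eps^{-\alpha_{\min}(\tau)}\quad\text{for every rule and all small }\eps.
\end{equation}

\begin{proof}[Proof of Theorem \ref{Theorem1}]
{\bf Upper bound.} For $\tau\ge1$ this is part 2) of Lemma \ref{LemmaCount}. Let $\tau\le1$, and suppose that $a_k\ge\eps$ for all $k<n$. Lemma \ref{LemmaPotential} applies with $\sigma=\tau$ and $M_k=A_k$. Summing \eqref{EqPotential} over $k\le n-2$ and using \eqref{EqV}, we get $\sum_{k<n}t_k\le C\eps^{-\nu}$. By Lemma \ref{LemmaCount},
$$n\le C\big(\eps^{-\nu}+\eps^{-3(\nu+\tau)/4}\big).$$
For $\tau\le\frac12$ the two exponents are $2-\tau$ and $\frac32$. For $\frac12\le\tau\le1$ they are $1+\tau$ and $\frac34+\frac{3\tau}2$. In both cases the larger one is $\alpha_{\rm eig}(\tau)$.

{\bf Lower bound.} By \eqref{EqUniversal} we may assume $\tau>\frac12$. Our function depends only on three coordinates $(z,y)$, where $z=(u,v)\in\R^2$. The other coordinates of the iterates stay equal to $0$, and we omit them.

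The iterates will zigzag in the $z$-plane between two walls, which force the line search to take short steps. Almost all of the gradient lies in the $y$-direction, and it decays slowly. Before it falls below $\eps$, one long step restores its size.

We use large constants $K_0,\dots,K_3\ge1$. In this proof $c$, $C$ and $\asymp$ do not depend on them, and $\eps$ is small depending on them. Put $\mu=L/2$ and
$$p=K_0\max\{\eps^{\tau+1/2},\eps^{1+\tau/2}\},\qquad W=p\eps^{-\tau},\qquad R=\min\{1,W\}.$$
Because $\tau>\frac12$, as $\eps\to0$ we have
\begin{equation}\label{EqScales}
p\le\eps,\qquad R\ge K_0\sqrt\eps,\qquad\eps^2\le pW,\qquad\sqrt p/R\to0.
\end{equation}
Choose the integer $J$ with $r:=3^{-J}R\in[K_3\sqrt p,3K_3\sqrt p)$. Then $J\to\infty$ as $\eps\to0$.

{\it Step 1: The directions.} Consider a point with Hessian $\mathrm{diag}(0,0,\mu)$ and gradient $g=(-p\xi,s\eta)$, where $\xi\in\R^2$ is a unit vector, $s=\pm1$ and $\eps\le\eta\le2\eps$. Put $a=\sqrt{p^2+\eta^2}$. For small $\eps$, the method selects the first $\delta=\delta_j$ with $|\delta_j|\ge\kappa$. It gives $w=(-X(\eta)\xi,sY(\eta))$, where
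$$X(\eta)=\frac p{|\delta|a^\tau}\asymp W,\qquad0<Y(\eta)=\frac\eta{\mu+\delta a^\tau}\le\frac{2\eta}\mu.$$
So $\|w\|\asymp W$, and $\ip gw\le CpW$ by \eqref{EqScales}. The number
$$\bar t(\eta)=\gamma_0/\max\{1,\|w\|\}$$
does not depend on $\xi$ or $s$. It satisfies $\bar t(\eta)\le1$ and $\bar t(\eta)\asymp R/W$.

{\it Step 2: The intended iterates.} Let $n=\lfloor3^J/4\rfloor$ and $\eta_0=2\eps$. For $0\le k<n$ define
$$t_k=3^{-J}\bar t(\eta_k),\qquad\eta_{k+1}=\eta_k-\mu t_kY(\eta_k).$$
Since $(1-2\cdot3^{-J})\eta_k\le\eta_{k+1}\le\eta_k$, Bernoulli's inequality shows inductively that $\eta_0,\dots,\eta_n\in[\eps,2\eps]$. Next put
$$t_n=\bar t(\eta_n),\qquad\eta_*=\eta_n-\mu t_nY(\eta_n),\qquad b=\tfrac12(\eta_0+\eta_*),$$
and $y_k=(\eta_k-b)/\mu$ for $0\le k\le n$. As $\sum_{k\le n}t_k\le CR/W$, we have
$$|b|\le C\eps,\qquad|y_k|\le C\eps R/W.$$
Extend $\eta_k$ and $t_k$ to all $k\ge0$ with period $n+1$. Extend $y_k$ by $y_{k+n+1}=-y_k$, and put $s_k=(-1)^{\lfloor k/(n+1)\rfloor}$. Since $(\eta_*-b)/\mu=-y_0$, for all $k\ge0$ we have
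\begin{equation}\label{EqY}
\mu y_k+s_kb=s_k\eta_k,\qquad y_{k+1}=y_k-t_ks_kY(\eta_k).
\end{equation}

Call step $k$ {\it long} if $k\equiv n\pmod{n+1}$, and {\it short} otherwise. The number $\ell_k=t_kX(\eta_k)$ satisfies $\ell_k\asymp R$ for long steps and $\ell_k\asymp r$ for short ones. Choose $\rho\asymp r$ with $4\rho\le\ell_k$ for all $k$, and put
$$z_k=(u_k,(-1)^k\rho),\qquad u_0=0,\qquad u_{k+1}=u_k+\sqrt{\ell_k^2-4\rho^2}.$$
Then $\xi_k=(z_{k+1}-z_k)/\ell_k$ is a unit vector, and $u_{k+1}-u_k>\ell_k/2\ge2\rho$. At most $k/(n+1)$ of the first $k$ steps are long, and $R\le4(n+1)r$. Hence $u_k\le Ckr$. Put $x_k=(z_k,y_k)$.

{\it Step 3: The function.} Fix a smooth function $\chi$ on $\R$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Fix a smooth $\omega\ge0$, equal to $0$ on $[-2,2]$, with $\omega(s)=|s|$ for $|s|\ge3$. Choose a smooth $S:\R\to[-1,1]$ which equals $s_k$ near $u_k$ for each $k$. It needs to change only inside the intervals $[u_k,u_{k+1}]$ of long steps, so we can arrange $|S^{(j)}|\le CR^{-j}$ for $j\le3$. Define $f=f_1+f_2+f_3+f_4$ by
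\begin{align*}
f_1&=\theta(-K_1pu),\\
f_2&=K_2p\rho\,\omega(v/\rho),\\
f_3&=p\sum_{k\ge0}\chi(\|z-z_k\|/\rho)\,\ip{(K_1,0)-\xi_k}{z-z_k},\\
f_4&=\tfrac\mu2y^2+b\,S(u)\,y\,\chi(y/R).
\end{align*}
The terms of $f_3$ have disjoint supports, contained in $\{|v|<2\rho\}$. For $j=2,3$, the derivatives of order $j$ of $f-\frac\mu2y^2$ are bounded by
$$C(K_1p)^j+C(K_1+K_2)p\rho^{1-j}+C\eps R^{1-j}.$$
For $j=2$ this tends to $0$ with $\eps$. For $j=3$ it is at most
$$o(1)+C(K_1+K_2)K_3^{-2}+CK_0^{-2}.$$
The constants $K_1,K_2$ are fixed in Step 4, independently of $K_0,K_3$. We then take $K_0,K_3$ so large that the last expression is less than $L$. Also $f(x_0)=o(1)$ and $\inf f\ge-\Delta/2-o(1)$. Thus $(f,x_0)\in\mathcal F$.

{\it Step 4: The line search.} Let $k$ satisfy $K_1p(u_k+1)<\Delta/4$. By construction and \eqref{EqY}, the Hessian at $x_k$ is $\mathrm{diag}(0,0,\mu)$ and the gradient is $(-p\xi_k,s_k\eta_k)$. So Step 1 applies, and $x_k-t_kw_k=x_{k+1}$. The first trial points are
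$$x_k+d(x_{k+1}-x_k),$$
with $d=1$ for a long step, and $d=3^J,3^{J-1},\dots,1$ for a short step. We must show that $d=1$ is accepted and that each $d\ge3$ is rejected.

The decrease required by Armijo's condition is $dt_kq_k/3$, which is positive and at most $Cpd\ell_k$. Along the segment to the trial point, $u$ changes by at most $d\ell_k\le1$, and $y$ changes by at most $C\eps d\ell_k/W\le C\eps R/W$. So on this segment
$$|y|\le C\eps R/W<R/2,\qquad|\partial_yf_4|\le C\eps,\qquad|\partial_uf_4|\le C\eps^2/W.$$
By \eqref{EqScales}, $f_4$ changes by at most $C\eps^2d\ell_k/W\le Cpd\ell_k$.

If $d=1$, then $f_2$ and $f_3$ vanish at both ends, while $f_1$ drops by at least $K_1p\ell_k/2$. We fix $K_1$ so large that this point is accepted.

If $d\ge3$, the step is short and the trial point has $|v|=(2d-1)\rho\ge5\rho$. There $f_3=0$ and $f_2=K_2p(2d-1)\rho\ge cK_2pd\ell_k$, while $f_1$ has dropped by at most $K_1pd\ell_k$. We fix $K_2$ so large that $f$ is larger there than at $x_k$. This point is rejected.

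By induction the method follows the points $x_k$, with $\|g_k\|\ge\eta_k\ge\eps$, as long as $K_1p(Ckr+1)<\Delta/4$. Hence
$$N(\eps)\ge\frac c{K_1pr}\ge\frac{c\,p^{-3/2}}{K_1K_3}=\frac{c}{K_0^{3/2}K_1K_3}\,\eps^{-\alpha_{\rm eig}(\tau)}.\qedhere$$
\end{proof}

The remaining lower bounds all come from one pair. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis, and put
$$H^0=\tfrac L4(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^T,\qquad g^0=\eps(\mathbf e_1+\mathbf e_2)+\eps^{1+\tau/2}\mathbf e_3.$$

\begin{lemma}\label{LemmaPair}
Let $\eps$ be small and $Q\in O(m)$. Suppose that a rule chooses the columns of $Q$ whenever $(H_k,g_k)=(QH^0Q^T,Qg^0)$. Then $N(\eps)\ge c\eps^{-\alpha_{\max}(\tau)}$.
\end{lemma}

\begin{proof}
We work in the coordinates given by the columns of $Q$. We have $\|H^0\|=L/2$ and $\eps\le\|g^0\|\le2\eps$. Since $H^0$ is singular, $A=H^0+\delta\|g^0\|^\tau Id$ has $\kappa\le|\delta|\le\bar\delta$. Thus $\|A\mathbf e_1\|=\|A\mathbf e_2\|\asymp1$ and $\|A\mathbf e_3\|\asymp\eps^\tau$. So
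$$w=w'(\mathbf e_1+\mathbf e_2)+w''\mathbf e_3,\qquad w'\asymp\eps,\quad w''\asymp\eps^{1-\tau/2}.$$
It follows that $H^0w=0$, $q\asymp\eps^2$, $\|w\|\asymp\eps^{1-\tau/2}$ and $p\asymp\eps^{1+\tau/2}$. Part 1) of Lemma \ref{LemmaLine} gives $N(\eps)\ge c\eps^{-2}$. If $\tau>\frac23$, then $\sqrt p=o(\min\{1,\|w\|\})$, and part 2) gives $N(\eps)\ge c\eps^{-3/2-3\tau/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem2}]
1) This is \eqref{EqUniversal} together with Lemma \ref{LemmaCount}.

2) The lower bound is in part 1). For the upper bound, suppose that $a_k\ge\eps$ for all $k<n$. We define matrices $M_k$ so that \eqref{EqPotential} holds with $\sigma=\frac12$ and $\nu=\frac32$ for all $k\le n-2$. Recall that $h=\sqrt a$. As $\tau\ge\frac12$ and $a\le C$, we have $\|A-H\|\le Ch$.

In cases a) and c) of the tilting rule, put $M=A$. In case a) we have $B=|M|$ and $\beta\ge h$. In case b), put
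$$M=\sum_i\sgn(\mu_i)\,\|Ae_i\|\,e_ie_i^T,$$
so that again $B=|M|$. Let $\varphi\le\pi/6$ be the angle of $U$. For $i\le l$,
$$\|Ae_i\|\ge|\mu_m|\,|\ip{Uv_i}{v_m}|=\|A\|\frac{\sin\varphi}{\sqrt l}=\frac h{2\sqrt l}.$$
For $l<i<m$ we have $\|Ae_i\|=|\mu_i|\ge h$, and finally $\|Ae_m\|\ge|\mu_m|\cos\varphi\ge h/2$. Thus $\beta\ge h/(2\sqrt m)$. Next, $\|U-Id\|\le2\sin\varphi=h/\|A\|$. Hence $\|Ae_i\|$ differs from $|\mu_i|$ by at most $h$, which means $\|M-UAU^T\|\le h$. Also $\|UAU^T-A\|\le2h$.

So $\|M-H\|\le Ch$ in all three cases, and Lemma \ref{LemmaPotential} gives \eqref{EqPotential} for steps of types a) and b).

For a step of type c) we have $\|A\|<h$, so $\|w\|\ge h$ and $\|H\|\le Ch$. Part 3) of Lemma \ref{LemmaStep} gives $r_k\ge c\sqrt{a_k}$ and $D_k=a_kr_k\ge c\eps^{3/2}$. By Taylor's formula $a_{k+1}\le a_k+Chr_k+Lr_k^2\le Cr_k^2$. By \eqref{EqV}, the left side of \eqref{EqPotential} is at most $Cr_k/\sqrt\eps\le CD_k\eps^{-3/2}$, as required.

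Summing \eqref{EqPotential} gives $\sum_{k<n}t_k\le C\eps^{-3/2}$. By Lemma \ref{LemmaCount} with $\beta=c\sqrt\eps$, there are at most $C\eps^{-3/2}$ steps of types a) and b). The same bound holds for type c), because $\sum D_k\le3\Delta$.

Now let $\tau\ge1$ and $\gamma_0=1$, and let $x_k\to x^*$, a non-degenerate local minimum. For large $k$ we are in case a), $A_k$ is uniformly positive definite, and $w_k=A_k^{-1}g_k\to0$. Then $f(x_k-w_k)-f(x_k)=-q_k/2+o(q_k)$, so $t_k=1$. Since $\|A_k-H_k\|=O(\|x_k-x^*\|)$, we obtain
$$x_{k+1}-x^*=A_k^{-1}\big(A_k(x_k-x^*)-g_k\big)=O(\|x_k-x^*\|^2).$$

3) Let the columns of $Q$ be the fixed basis. For G2, Lemma \ref{LemmaPair} applies directly. It also applies to G4 when $\tau>\frac12$, since for the pair in that lemma
$$\minsp(A)\le\bar\delta\|g^0\|^\tau<\kappa\|g^0\|^{1/2}$$
when $\eps$ is small. The matching upper bounds are in part 1).

If $\tau\le\frac12$, then G4 uses eigenvectors whenever $a_k\le1$. By part 2) of Lemma \ref{LemmaCount} with $\eps=1$, there are at most $C$ other steps. Take $M_k=A_k$. At each of these exceptional steps the left side of \eqref{EqPotential} is at most $C\eps^{-1/2}$, by \eqref{EqV}. So the proof of the upper bound in Theorem \ref{Theorem1} still gives $\sum_{k<n}t_k\le C\eps^{-(2-\tau)}$, and then $n\le C\eps^{-(2-\tau)}$. The lower bound is in part 1).
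\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem3}]
We use two results from topology. The Lefschetz fixed point theorem says that a continuous self-map $F$ of a compact smooth manifold has a fixed point if $\Lambda(F)=\sum_i(-1)^i\,\mathrm{tr}(F_*|H_i(\,\cdot\,;\mathbb Q))$ is non-zero \cite[Section 2.C]{Hatcher}. The theorem of Bott--Milnor \cite{BM} and Kervaire \cite{K} says that, for $m\ge2$, the tangent bundle of $S^{m-1}$ is trivial only if $m\in\{2,4,8\}$.

1) The domain of $E$ is connected, and changing the sign of a basis vector does not change $w_k$. So we may assume that $E$ takes values in $SO(m)$. By Lemmas \ref{LemmaCount} and \ref{LemmaPair}, it is enough to find, for each $\eps$, a fixed point of
$$F:SO(m)\to SO(m),\qquad F(Q)=E(QH^0Q^T,Qg^0).$$
Let $\Sigma\subset\R^m$ be the sphere of radius $\|g^0\|$ about $0$. Define
$$\pi:SO(m)\to\Sigma,\quad\pi(Q)=Qg^0,\qquad\qquad\iota:\Sigma\to SO(m),\quad\iota(g)=E(0,g).$$
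Replacing $H^0$ by $sH^0$, $0\le s\le1$, shows that $F$ is homotopic to $\iota\circ\pi$. Since $\mathrm{tr}(XY)=\mathrm{tr}(YX)$,
$$\Lambda(F)=\Lambda(\iota\circ\pi)=\Lambda(\pi\circ\iota)=1+(-1)^{m-1}\deg(\pi\circ\iota).$$

Suppose that $F$ has no fixed point. Then $\deg(\pi\circ\iota)=\pm1$. This is impossible if $E$ does not depend on $g$, because $\iota$ is then constant. In general it implies that $\pi\circ\iota$ has a homotopy inverse $j$, so $\pi\circ(\iota\circ j)$ is homotopic to the identity of $\Sigma$. As $\pi$ is a fibre bundle, we can lift this homotopy. We get a continuous map $s:\Sigma\to SO(m)$ with $s(g)g^0=g$ for all $g\in\Sigma$. Applying $s(g)$ to a fixed basis of $(g^0)^\perp$ gives a basis of $g^\perp=T_g\Sigma$ which depends continuously on $g$. So the tangent bundle of $\Sigma$ is trivial, and $m=4$ or $8$.

2) Identify $\R^m$ with the quaternions or the octonions, with $\mathbf e_1$ as the unit. Let $E(H,g)$ be the matrix of left multiplication by $g/\|g\|$. It is orthogonal because the norm is multiplicative, and its first column is $g/\|g\|$. (As observed in \cite{T}, such a basis turns the method into a rescaled Backtracking gradient descent.) By Lemma \ref{LemmaStep}, $\|w_k\|\ge ca_k$ and $\sqrt{a_k}\ge ca_k$, so $D_k=a_kr_k\ge ca_k^2$. Hence $N(\eps)\le C\eps^{-2}$.

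The last assertion follows because $\alpha_{\max}(\tau)>2$ for $\tau>\frac23$.
\end{proof}

\section{Feasibility}\label{Section3}

{\bf The assumptions:}

The exponents hold for all distinct $\delta_0,\dots,\delta_m$, of either sign, for all $0<\gamma_0\le1$, and for all $L,\Delta>0$. So no fixed choice of these parameters changes them. We have not tried to optimise the constants, or their dependence on the dimension.

The functions in the lower bounds are $C^\infty$, and they depend on $\eps$, as in \cite{CGT18}. Their derivatives of order four and higher need not be bounded uniformly in $\eps$. The results describe the worst case in $\mathcal F$, and do not give the exact behaviour on a typical function or with random bases.

The condition $m\ge3$ is not used in the upper bounds or in \eqref{EqUniversal}. We leave open the exponent of the eigenvector rule for $m=2$ and $\tau>\frac12$, and the best exponent of a continuous rule for $m=2,4,8$.

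{\bf Implementation:}

None of the rules considered here needs to know $L$, $\Delta$ or $\eps$. Once the eigenvectors of $A_k$ are known, the tilted basis and the numbers $\|A_ke_{i,k}\|$ cost $O(m^2)$ further operations, since $U-Id$ has rank two and $A_k$ is diagonal in the basis $v_1,\dots,v_m$.

We have counted iterations, each of which uses one gradient and one Hessian. By Lemma \ref{LemmaStep}, $\gamma_k\ge t_k\ge c\eps^\tau$ as long as $\|g_k\|\ge\eps$. So each line search uses $O(\log(1/\eps))$ values of $f$.

From the point of view of the worst case, eigenvectors should be used with $\tau=\frac12$. If one prefers $\tau\ge1$ and $\gamma_0=1$ for the sake of quadratic convergence, the tilting rule keeps that rate and lowers the exponent from $\frac32+\frac{3\tau}4$ to $\frac32$.

\end{document}
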